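# Nonregular Rates in Nonparametric Regression without Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

For symmetric regression errors with sharp endpoints, the local mid-range converges faster than the Nadaraya–Watson estimator. We determine what remains of this gain without symmetry. Our errors are independent of the $d$-dimensional covariate and have mean zero, finite variance, and one unknown endpoint with index $\alpha$. The covariate density is bounded below near the point of estimation. The regression function is Hölder at this point only, with known exponent $\beta>0$. For $\alpha<2$ the minimax rate is $n^{-\beta/(\alpha\beta+d)}$, $(\log n/n)^{1/2}$ or $n^{-1/2}$, according as $\alpha+d/\beta$ is larger than, equal to or smaller than 2. We also obtain the rates for $\alpha\ge2$. Given the neighborhood in which the assumptions hold and a bound on the Hölder constants, one estimator attains the minimax rate for each fixed $\alpha$.

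## 1 Introduction

Consider first i.i.d. observations $Y_i=\vartheta+\varepsilon_i$ whose errors have mean zero and an unknown upper endpoint $a$, with $\Pr(\varepsilon>a-z)$ of order $z^\alpha$ as $z\downarrow0$. The largest observation estimates $\vartheta+a$ with rate $n^{-1/\alpha}$. For symmetric errors the smallest observation estimates $\vartheta-a$ equally well, and together they beat the sample mean when $\alpha<2$. Without symmetry this gain is lost, since an undetectable tilt of the density moves the mean by order $n^{-1/2}$.

Müller and Wefelmeyer (2010) carry the symmetric case over to the model $Y=r(X)+\varepsilon$ with independent $X\in\mathbb R^d$ and $\varepsilon$. They assume that $r$ is Hölder at the point $x$ with exponent $\beta\le1$. Their main result, Theorem 2 and its $d$-dimensional version, gives the rate $n^{-\beta/(\alpha\beta+d)}$ for a local mid-range.

We show that in regression the gain does not depend on symmetry. We assume mean zero, finite variance, one endpoint with index $\alpha$, and a covariate density bounded below near $x$. We keep the pointwise Hölder condition and allow any known $\beta>0$. The minimax rate for $r(x)$ is then

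$$
\rho_n=\begin{cases}
n^{-1/2}, & 0<\alpha<2-d/\beta,\\
(\log n/n)^{1/2}, & 0<\alpha=2-d/\beta,\\
n^{-\beta/(\alpha\beta+d)}, & \max(0,2-d/\beta)<\alpha<2,\\
(n\log n)^{-\beta/(2\beta+d)}, & \alpha=2,\\
n^{-\beta/(2\beta+d)}, & \alpha>2.
\end{cases}\tag{1.1}
$$

So the mid-range rate remains attainable exactly when $\alpha+d/\beta>2$. For $\beta\le1$ this is always the case if $d\ge2$, $\alpha>1$ or $\beta\le1/2$. For every $\alpha\le2$ the rate is faster than the classical one in the last line. The new parts of (1.1) are the upper bounds for $\alpha\le2$ and the lower bound in the second line.

Rates of the form $n^{-\beta/(\alpha\beta+d)}$ are well known for the boundary $r+a$; see Härdle, Park and Tsybakov (1995), Hall and Van Keilegom (2009), and Selk, Tillier and Marigliano (2022). Jirak, Meister and Reiß (2014) adapt to $\alpha$ and $\beta$ for $d=1$. Drees, Neumeyer and Selk (2019) use boundary estimators to extend the mid-range result to higher smoothness, again for symmetric errors. Hall and Van Keilegom, whose error distribution may vary with the covariate, remark that the gap between boundary and mean cannot be estimated faster than at the classical rate. Young, Shah and Samworth (2026) need neither symmetry nor independence and improve the constant in the classical rate under finite Fisher information. The fast adaptive location estimators of Kao, Xu and Zhang (2024), Compton and Valiant (2025) and Wang and Gao (2026) all use symmetry.

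If $r$ were smooth throughout a neighborhood of $x$, one could estimate $a$ by averaging residuals from a boundary estimator. Under the pointwise condition, $r$ may oscillate arbitrarily fast, with amplitude $b^\beta$, at distance $b$ from $x$. We treat this oscillation as a second, unknown error. We start from the mean response far from $x$ and move towards $x$ through dyadic shells, estimating the change of the mean at each step. The endpoint of the error distribution makes these changes easier to estimate than the means themselves.

In Section 2 we solve the two-sample problem that arises at each step. In Section 3 we add up the steps and obtain the mid-range rate without symmetry (Theorem 2). In Section 4 we treat the remaining cases and unknown $\alpha$ (Theorem 3). Section 5 contains the matching lower bounds (Theorem 4).

## 2 Two samples with a common error

Write $m(Q)=\int y\,Q(dy)$ and $M_Q(s)=\int e^{sy}Q(dy)$. The positive constants $c$ and $C$ may change from line to line. All selections of minimizers and solutions are taken to be measurable.

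Let $F$ be a distribution with a finite upper endpoint, and let $\mu$ and $\mu'$ be distributions on $[-h,h]$. Only $h\le1$ is known. We observe the empirical distributions $\hat P$ and $\hat P'$ of two independent samples, of sizes at least $N$, from

$$P=F*\mu\quad\text{and}\quad P'=F*\mu'.$$

We want to estimate $\Delta=m(\mu)-m(\mu')$. Our constructions are invariant under a common translation of all observations. In the analysis we therefore take the endpoint of $F$ to be 0.

Fix $t\in[1,1/h]$. Let $\Pi$ be the standard Cauchy distribution, so that $\int e^{i\xi y}\Pi(d\xi)=e^{-|y|}$. For a finite signed measure $Q$ with support bounded above, set

$$TQ(\xi)=\int e^{t(1+i\xi)y}Q(dy),\qquad \|Q\|^2=\int|TQ|^2\,d\Pi=2t\int e^{2ty}Q((y,\infty))^2\,dy.$$

For the use of Laplace transforms in deconvolution problems with Fourier zeros, see Belomestny and Goldenshluger (2021). Since $T$ turns convolutions into products, we have, for any distribution $G$ with support bounded above,

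$$\|Q*G\|\le M_G(t)\|Q\|,\qquad E\|\hat P-P\|^2\le M_P(2t)/N.\tag{2.1}$$

Also, $M_P(s)/M_F(s)$ and $M_{P'}(s)/M_F(s)$ lie in $[e^{-2},e^2]$ for $0\le s\le2t$.

**An inequality for the mean.** Let $G$ be a distribution on $(-\infty,y_0]$, and let $\nu$ be a finite signed measure on $[-\ell,\ell]$ with total mass zero. The function $V(u)=\nu((u,\infty))$ vanishes outside $[-\ell,\ell]$. By Fubini's theorem, $\int V(u)\,du=m(\nu)$ and

$$v(\xi):=\int e^{t(1+i\xi)u}V(u)\,du=\frac{T\nu(\xi)}{t(1+i\xi)}.$$

Integrating first over $\xi$, we obtain

$$
\begin{aligned}
\int TG(\xi)\,\overline{v(\xi)}\,e^{-it(y_0+\ell)\xi}\,\Pi(d\xi)
&=\iint e^{t(y+u)-t|y-u-y_0-\ell|}\,V(u)\,du\,G(dy)\\
&=e^{-t(y_0+\ell)}M_G(2t)\,m(\nu),
\end{aligned}
$$

because $y-u-y_0-\ell\le0$ on the domain of integration. Taking absolute values and using $|v|\le|T\nu|/t$ proves the following inequality. It requires no lower bound on $|TG|$.

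**Lemma 1** *For such $G$ and $\nu$,*

$$t\,M_G(2t)\,|m(\nu)|\le e^{t(y_0+\ell)}\int|T(G*\nu)|\,d\Pi\le e^{t(y_0+\ell)}\|G*\nu\|.$$

**Matching the samples.** We have $P*\mu'=P'*\mu$. This is the cross-relation used for blind channel identification by Xu, Liu, Tong and Kailath (1995). Let $(\hat A,\hat A')$ minimize the convex function

$$\|\hat P*A'-\hat P'*A\|$$

over pairs of distributions on $[-h,h]$. A minimizer exists by weak compactness. Set

$$\hat\Delta=m(\hat A)-m(\hat A').$$

The measures $\mu$ and $\mu'$ are not identifiable, but we do not need to estimate them.

Put $D=\|\hat P-P\|+\|\hat P'-P'\|$. By (2.1), $E[D^2]\le CM_F(2t)/N$. Evaluating the criterion at $(\mu,\mu')$ shows that its minimum is at most $eD$. The signed measure $\nu=\mu*\hat A'-\mu'*\hat A$ lives on $[-2h,2h]$ and has mass zero. It satisfies

$$m(\nu)=\Delta-\hat\Delta,\qquad \|F*\nu\|=\|P*\hat A'-P'*\hat A\|\le2eD.\tag{2.2}$$

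Lemma 1 with $G=F$ now gives the following bound.

**Lemma 2** *We have $|\hat\Delta|\le2h$ and, with a universal constant $C$,*

$$E(\hat\Delta-\Delta)^2\le\frac{C}{t^2NM_F(2t)}.$$

**Removing the bias.** In two borderline cases we need a nearly unbiased version of $\hat\Delta$. We use a one-step correction with sample splitting, a familiar device in semiparametric estimation; see Schick (1986). Assume now that

$$cs^{-\alpha}\le M_F(s)\le Cs^{-\alpha},\qquad s\ge1.\tag{2.3}$$

Let $\hat P''$ be the empirical distribution of at least $N''$ observations from $P''=F*\mu''$. Here $N''\le N$, and $\mu''$ is a distribution on $[-h'',h'']$ with $h''\le h$. We allow $\hat P''=\hat P$. Let $\tilde P$ and $\tilde P'$ come from two fresh independent samples, of sizes at least $N$, from $P$ and $P'$.

Let $\lambda$ range over the finite signed measures on $[-2h,2h]$ with mass zero. By Lemma 1 with $G=\hat P*\hat P''$, the map $T(\hat P*\hat P''*\lambda)\mapsto m(\lambda)$ is a well-defined bounded real-linear functional on a subspace of $L_1(\Pi)$. The Hahn–Banach theorem yields a complex function $\chi$ such that, for all $\lambda$,

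$$\operatorname{Re}\int\chi\,T(\hat P*\hat P''*\lambda)\,d\Pi=m(\lambda),\qquad 
\|\chi\|_\infty\le\frac{e^4}{t\,M_{\hat P}(2t)M_{\hat P''}(2t)}.\tag{2.4}$$

Among the solutions of these equations with least supremum norm, take the one with least $L_2(\Pi)$ norm. Set

$$\tilde\Delta=\hat\Delta+\operatorname{Re}\int\chi\,T\hat P\;T(\tilde P*\hat A'-\tilde P'*\hat A)\,d\Pi.$$

Translating the data by $y$ multiplies $\chi$ by $e^{-2t(1+i\xi)y}$ and leaves $\tilde\Delta$ unchanged.

Define $\psi(y)=\operatorname{Re}\int\chi\,T\hat P\,T\hat A'\,e^{t(1+i\xi)y}\,\Pi(d\xi)$, and define $\psi'$ in the same way with $\hat A$ in place of $\hat A'$. By (2.2) and (2.4) with $\lambda=\nu$,

$$\tilde\Delta-\Delta=R+Z,\tag{2.5}$$

where

$$R=\operatorname{Re}\int\chi\,T(F-\hat P'')\,T(\hat P*\nu)\,d\Pi,\qquad Z=\int\psi\,d(\tilde P-P)-\int\psi'\,d(\tilde P'-P').$$

Let $\Omega_t$ be the event that $M_{\hat P}(t)$, $M_{\hat P}(2t)$ and $M_{\hat P''}(2t)$ are within a factor 2 of their expectations. These are averages of variables in $[0,e^2]$ with means of order $t^{-\alpha}$, so Chernoff's inequality applies. On $\Omega_t$ we have $\|\chi\|_\infty\le Ct^{2\alpha-1}$ and $|T\hat P|\le Ct^{-\alpha}$, which bounds $\psi$ and $\psi'$.

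It remains to bound $R$. We have $|R|\le\|\chi\|_\infty\|F-\hat P''\|\,\|\hat P*\nu\|$. From (2.2) and $|T\nu|\le2e^2$,

$$\|\hat P*\nu\|\le\|\mu*F*\nu\|+\|(\hat P-P)*\nu\|\le4e^2D.$$

Point masses satisfy $\|\delta_u-\delta_0\|^2=|e^{2tu}-1|$. Hence $\|F-P''\|\le Ct^{-\alpha}(th'')^{1/2}$, while $E\|\hat P''-P''\|^2\le Ct^{-\alpha}/N''$. An application of the Cauchy–Schwarz inequality completes the proof of the next lemma.

**Lemma 3** *Assume (2.3). Then $\Pr(\Omega_t^c)\le C\exp(-cN''t^{-\alpha})$. In (2.5), the quantities $R,\psi,\psi'$ do not depend on the fresh samples. On $\Omega_t$ we have $|\psi(y)|+|\psi'(y)|\le Ct^{\alpha-1}e^{ty}$, and*

$$E\big[|R|\mathbf 1_{\Omega_t}\big]\le C\Big(\frac{t^{\alpha-2}}N\Big)^{1/2}\Big((th'')^{1/2}+\Big(\frac{t^\alpha}{N''}\Big)^{1/2}\Big).$$

In particular, given the earlier samples, $Z$ is centered, and on $\Omega_t$ its variance is at most $Ct^{\alpha-2}/N$.

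## 3 The regression estimator

We observe i.i.d. copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, where $Y=r(X)+\varepsilon$ with $X$ and $\varepsilon$ independent and $r$ measurable. On $\mathbb R^d$ we use the maximum norm. Let $k$ be the largest integer strictly below $\beta$.

**Assumption G** *The covariate has a density that is at least $g_0>0$ on $\{z:|z-x|\le1\}$.*

**Assumption R$_\beta$** *There is a polynomial $p$ of degree at most $k$, whose coefficients in powers of $z-x$ are bounded by $L$, such that*

$$|r(z)-p(z)|\le L|z-x|^\beta,\qquad|z-x|\le1.$$

**Assumption F$_\alpha$** *We have $E[\varepsilon]=0$ and $E[\varepsilon^2]\le\sigma^2$. For some unknown $a$ we have $\varepsilon\le a$ and*

$$c_1z^\alpha\le\Pr(\varepsilon>a-z)\le c_2z^\alpha,\qquad0<z\le1.$$

A lower endpoint is handled by changing signs. Write $\mathcal P_\alpha$ for the class of models that satisfy the three assumptions with given positive constants.

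From now on $F$ is the distribution of $r(x)+\varepsilon$. After translating its endpoint to 0,

$$M_F(s)=\int_0^\infty se^{-sz}\Pr(\varepsilon>a-z)\,dz.$$

Thus each of the two tail bounds in F$_\alpha$ implies the corresponding bound in (2.3). In this section we use only the lower one.

Split the data into three parts of size $\lfloor n/3\rfloor$; the third is reserved for Section 4. Choose $b\in(0,1]$ and $\gamma>0$. For $j\ge0$ set

$$b_j=b2^{-j},\qquad h_j=2^{-\gamma j},\qquad W_j=\{z:|z-x|\le b_j\},\qquad S_j=W_j\setminus W_{j+1}.$$

Suppose that the covariate density is at least $g_0$ on $W_0$. Suppose also that, for some integer $J\ge0$ and some polynomial $p$ of degree at most $k$,

$$|r-r(x)|\le1\ \text{ on }W_0,\qquad|r-p|\le h_j/20\ \text{ on }W_j,\quad1\le j\le J.\tag{3.1}$$

The estimator will not depend on $J$.

**Removing the polynomial part.** This step is a variant of local polynomial boundary estimation. By equivalence of norms and scaling, there is an integer $K=K(d,k)$ with the following property. If a cube $W$ is cut into $K^d$ congruent cells $I$, then a polynomial $q$ of degree at most $k$ oscillates by at most $\frac12\sup_W|q|$ on each cell. Hence, if $q_I$ is any value taken by $q$ on $I$,

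$$\sup_W|q|\le2\max_I|q_I|.\tag{3.2}$$

For $j\ge1$, cut $W_j$ in this way and put $\eta=h_j/20$. Using the first part of the data, call a polynomial $q$ of degree at most $k$ *admissible* if every cell contains an observation and

$$\Big|\max_{X_i\in I}\big(Y_i-q(X_i)\big)\Big|\le2\eta\quad\text{for all }I.$$

Let $\hat q_j$ be admissible, or zero if no admissible polynomial exists. Set $\hat p_j=\hat q_j-\hat q_j(x)$ and $\hat p_0=0$. For $\beta\le1$ all $\hat p_j$ vanish.

Let $\mathcal E_j$ be the event that every cell of $W_j$ contains a first-part observation with $\varepsilon_i>a-\eta$, and let $\mathcal E_0$ be the sure event. Suppose that $1\le j\le J$ and that $\mathcal E_j$ occurs. Then $q^*=p+a$ is admissible. Let $q$ be any admissible polynomial, and fix a cell. At an observation with $\varepsilon_i>a-\eta$ we have $q-q^*\ge-4\eta$. At an observation maximizing $Y_i-q(X_i)$ we have $q-q^*\le3\eta$. By continuity, the cell contains a point with $|q-q^*|\le4\eta$. So (3.2) gives $\sup_{W_j}|q-q^*|\le8\eta$, and $|r+a-\hat q_j|\le9\eta$ on $W_j$. Consequently, for $0\le j\le J$,

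$$\sup_{W_j}|r-r(x)-\hat p_j|\le h_j\quad\text{on }\mathcal E_j.\tag{3.3}$$

A union bound over the cells gives

$$\Pr(\mathcal E_j^c)\le K^d\exp(-cnb_j^dh_j^\alpha).\tag{3.4}$$

**Adding up over the shells.** Condition on the first part and on the shell membership of each remaining observation. The residuals $Y_i-\hat p_j(X_i)$ with $X_i\in S_j$ then form independent samples from $F*\mu_j$, where $\mu_j$ is the distribution of $r(X)-r(x)-\hat p_j(X)$ given $X\in S_j$. Write

$$m_j=m(\mu_j),\qquad\Delta_j=m_j-m_{j+1}.$$

Let $\hat\Delta_j$ be the estimator of Lemma 2, computed from the second-part residuals in $S_j$ and $S_{j+1}$ with $h=h_j$ and $t=1/h_j$. Let $\bar Y_0$ be the mean of the second-part responses in $S_0$. Set these quantities to zero if a required sample is empty. Our estimator is

$$\hat r(x)=\bar Y_0-\sum_{j\ge0}\hat\Delta_j.\tag{3.5}$$

Put $v_j=(nb_j^dh_j^{\alpha-2})^{-1/2}$, and let $N_j$ be the number of second-part observations in $S_j$. For $j<J$, Lemma 2 applies on $\mathcal E_j\cap\mathcal E_{j+1}$ by (3.3). Together with $|\hat\Delta_j-\Delta_j|\le4h_j$, it bounds the conditional mean squared error by

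$$\frac{Ch_j^{2-\alpha}}{1+\min(N_j,N_{j+1})}.$$

Since $N_j$ is binomial, $E[1/(1+N_j)]\le C/(nb_j^d)$. Hence

$$E\big[\mathbf 1_{\mathcal E_j\cap\mathcal E_{j+1}}|\hat\Delta_j-\Delta_j|\big]\le Cv_j.$$

Fix $i\le J$. On $\mathcal E_i$, let $\tau$ be the largest $j\le J$ for which $\mathcal E_i,\dots,\mathcal E_j$ all occur. Then

$$m_i-\sum_{j\ge i}\hat\Delta_j=\sum_{j=i}^{\tau-1}(\Delta_j-\hat\Delta_j)+\Big(m_\tau-\sum_{j\ge\tau}\hat\Delta_j\Big).$$

The last bracket is at most $Ch_\tau$ in absolute value, because $|\hat\Delta_j|\le2h_j$ always. Moreover,

$$h_\tau\le h_J+\sum_{j=i}^{J-1}h_j\mathbf 1_{\mathcal E_{j+1}^c},$$

and (3.4) implies $h_j\Pr(\mathcal E_{j+1}^c)\le Cv_j$. Therefore

$$E\Big[\mathbf 1_{\mathcal E_i}\Big|m_i-\sum_{j\ge i}\hat\Delta_j\Big|\Big]\le C\Big(h_J+\sum_{j=i}^{J-1}v_j\Big).\tag{3.6}$$

Finally, $E[\varepsilon]=0$ gives $E|\bar Y_0-r(x)-m_0|\le C(1+\sigma+|r(x)|)v_0$. Combining this with (3.6) for $i=0$, we have proved a finite-sample bound.

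**Theorem 1** *Let the covariate density be at least $g_0$ on $W_0$. Assume (3.1), and assume F$_\alpha$ without its upper tail bound. Then*

$$E|\hat r(x)-r(x)|\le C\Big((1+\sigma+|r(x)|)v_0+h_J+\sum_{j<J}v_j\Big),$$

*where $C$ depends only on $d,k,\gamma,\alpha,g_0,c_1$.*

**The mid-range rate.** Let $\alpha+d/\beta>2$ and $\rho=n^{-\beta/(\alpha\beta+d)}$. To avoid using the Hölder constant or the size of the neighborhood, choose

$$\gamma>\beta\ \text{ with }\ \alpha+d/\gamma>2,\qquad b=\rho^{1/\beta-1/\gamma}.\tag{3.7}$$

Then $b\to0$, and

$$b_j^\beta=h_j(\rho/h_j)^{1-\beta/\gamma},\qquad v_j=\rho\,(\rho/h_j)^{(\alpha+d/\gamma-2)/2}.$$

Whatever the Hölder constant, the first identity shows that (3.1) holds for large $n$ with some $J$ for which $h_J$ is of order $\rho$. The second shows that $v_0+\sum_{j<J}v_j=O(\rho)$. Theorem 1 thus gives the following result.

**Theorem 2** *Let $\alpha,\beta>0$ with $\alpha+d/\beta>2$, and let $X$ and $\varepsilon$ be independent. Suppose that the covariate density is bounded away from zero near $x$, and that $|r(z)-p(z)|\le L|z-x|^\beta$ near $x$ for some $L$ and some polynomial $p$ of degree at most $k$. Suppose that $\varepsilon$ has mean zero, finite variance, and a finite upper endpoint $a$ with*

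$$\liminf_{z\downarrow0}z^{-\alpha}\Pr(\varepsilon>a-z)>0.$$

*Then the estimator (3.5) with the choice (3.7) satisfies*

$$E|\hat r(x)-r(x)|=O\big(n^{-\beta/(\alpha\beta+d)}\big).$$

Like the optimally tuned mid-range, this estimator requires knowledge of $\alpha$ and $\beta$ only. It needs no symmetry, no second endpoint, no smoothness of the covariate density, and no restriction to $\beta\le1$.

## 4 The remaining cases

We now work uniformly over $\mathcal P_\alpha$ and take $L$ to be known. After dividing the responses by a constant that depends on $L,\beta,d$, we may assume that, for $|z-x|\le1$,

$$|r(x)|\le1,\qquad|r(z)-p(z)|\le|z-x|^\beta/20,\qquad|r(z)-r(x)|\le|z-x|^{\beta\wedge1}.$$

Assumption F$_\alpha$ continues to hold with other constants. We truncate every estimator of $r(x)$ to $[-1,1]$ and set it to zero where it is undefined. Events of probability $O(n^{-2})$ can then be ignored.

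**Noncritical indices below two.** Take $b=1$ and $\gamma=\beta$ in (3.5). Then (3.1) holds for all $J$, and

$$v_j=n^{-1/2}h_j^{(2-\alpha-d/\beta)/2}.$$

If $\alpha+d/\beta<2$, the $v_j$ have sum $O(n^{-1/2})$, and we let $J\to\infty$ in Theorem 1. If $\alpha+d/\beta>2$, we take $h_J$ of order $n^{-\beta/(\alpha\beta+d)}$. This gives the first and third lines of (1.1), for an estimator that does not involve $\alpha$.

**The critical index.** Let $\alpha=2-d/\beta>0$, and keep $b=1$ and $\gamma=\beta$. Now all $v_j$ equal $n^{-1/2}$, and Theorem 1 gives only $n^{-1/2}\log n$. The bias correction makes the errors of the steps add like uncorrelated variables.

Let $i$ be the largest index with $nh_i^2\ge(\log n)^6$, and let $s$ be the smallest index with $h_s\le(\log n)^{-2}$. For $j<i$, replace $\hat\Delta_j$ in (3.5) by $\tilde\Delta_j$. Here $\hat P''$ comes from the second-part residuals in $S_{j+s}$, and the fresh samples are the third-part residuals in $S_j$ and $S_{j+1}$. Call the result $\tilde r(x)$.

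For $j\le i+s$ we have

$$nb_j^d\ge nb_j^dh_j^\alpha=nh_j^2\ge c(\log n)^2.$$

By (3.4) and Chernoff's inequality, we may assume for all these $j$ that $\mathcal E_j$ occurs and that $S_j$ contains at least $cnb_j^d$ observations from each part. Lemma 3 then applies conditionally at each level $j<i$, with $t=1/h_j$, $h''=h_{j+s}$ and

$$t^{\alpha-2}/N\le C/n,\qquad th''\le(\log n)^{-2},\qquad N''t^{-\alpha}\ge c(\log n)^2.$$

We may therefore also assume that all the events $\Omega_t$ occur. Before truncation,

$$\tilde r(x)-r(x)=\big(\bar Y_0-r(x)-m_0\big)-\sum_{j<i}R_j-\sum_{j<i}Z_j+\Big(m_i-\sum_{j\ge i}\hat\Delta_j\Big).$$

We bound the expected absolute values of the four terms on the retained event. The first is $O(n^{-1/2})$. So is the second, since $i=O(\log n)$ and each $R_j$ contributes $O(n^{-1/2}/\log n)$. The fourth is $O(n^{-1/2}\log\log n)$, by (3.6) with $h_J$ of order $n^{-1/2}$.

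For the third term, condition on the first two parts and on the shell memberships in the third part. The retained event is determined by this information. The $Z_j$ are then centered with variances at most $C/n$, and $Z_j$ and $Z_l$ are independent when $|j-l|\ge2$. Their sum therefore has second moment $O(\log n/n)$. This gives the second line of (1.1).

**Indices from two upwards.** Put $b=\rho_n^{1/\beta}$, with $\rho_n$ from the fourth or fifth line of (1.1). Cut the cube $\{|z-x|\le b\}$ into $K^d$ cells. We may assume that each cell $I$ contains at least $N=cnb^d$ observations from each part. Write $\bar q_I$, $\bar r_I$ and $\bar Y_I$ for the averages of $q(X_i)$, $r(X_i)$ and $Y_i$ over the second-part observations in $I$.

By (3.2) and duality, there are weights $w_I$, computable from the covariates, with $\sum_I|w_I|\le2$ and $\sum_Iw_I\bar q_I=q(x)$ for all polynomials $q$ of degree at most $k$. Hence

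$$\Big|\sum_Iw_I\bar r_I-r(x)\Big|\le Cb^\beta=C\rho_n.\tag{4.1}$$

For $\alpha>2$ we use $\sum_Iw_I\bar Y_I$. Its risk is $O(N^{-1/2}+\rho_n)=O(\rho_n)$, the classical rate.

For $\alpha=2$ the number $N$ has order $\rho_n^{-2}/\log n$, so we need better estimators of $\theta_I=E(Y\mid X\in I)$. Set

$$S=\{z:b<|z-x|\le b^{1/2}\},\qquad h=b^{(\beta\wedge1)/2}.$$

We may assume that $S$ contains at least $cnb^{d/2}\ge N$ observations from each part. Apply Section 2 to the responses in $S$ and in $I$, using the second part for $\hat P=\hat P''$ and $\hat P'$, and the third part for the fresh samples. Let $\bar\Delta_I$ be the average of $\tilde\Delta$ over the values $t=2^l$ with $1\le2^l\le h^{-1/2}$. Their number $\Lambda$ has order $\log n$. Wang and Gao (2026) use a similar average over dyadic scales for symmetric location models.

Since $h\ge\rho_n^{1/2}$, both $th$ and $t^2/N$ are bounded by a negative power of $n$. By Lemma 3, the events $\Omega_t^c$ can be ignored, and the averaged remainder contributes $o(\rho_n)$. The average $\bar\psi$ of the functions $\psi$ satisfies

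$$\int\bar\psi^2\,dP\le\frac C{\Lambda^2}\sum_{l,l'}2^{l+l'}M_P(2^l+2^{l'})\le\frac C{\Lambda^2}\sum_{l,l'}2^{-|l-l'|}\le\frac C\Lambda.$$

The same bound holds for $\bar\psi'$ under $P'$. Thus $\bar\Delta_I$ estimates $E(Y\mid X\in S)-\theta_I$ with mean absolute error $O((N\Lambda)^{-1/2})=O(\rho_n)$.

The mean $\bar Y_S$ of the second-part responses in $S$ has error $O((nb^{d/2})^{-1/2})=o(\rho_n)$. Also, $\bar r_I-\theta_I$ has mean absolute value $O(hN^{-1/2})=o(\rho_n)$. By (4.1), the estimator $\sum_Iw_I(\bar Y_S-\bar\Delta_I)$ has risk $O(\rho_n)$.

**Unknown index.** None of the four estimators in this section uses $\alpha$, so it remains only to choose among them. Put $t=\log n$. Let $\hat P$ be the empirical distribution of the responses with $|X_i-x|\le t^{-1/(\beta\wedge1)}$, and set

$$\hat\alpha=\frac{\log\big(M_{\hat P}(2t)/M_{\hat P}(t)^2\big)}{\log t}.$$

This statistic is translation invariant. The responses in question have distribution $F*\mu$ with $\mu$ on $[-1/t,1/t]$, and their expected number is at least $n$ divided by a power of $\log n$. By (2.3) and Chernoff's inequality, $|\hat\alpha-\alpha|\le C/\log t$ with probability $1-O(n^{-2})$.

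If $2-d/\beta$ is positive and within $(\log t)^{-1/2}$ of $\hat\alpha$, use the estimator for the critical index. Otherwise, if $|\hat\alpha-2|\le(\log t)^{-1/2}$, use the estimator for $\alpha=2$. In all other cases use (3.5) if $\hat\alpha<2$, and the classical estimator if $\hat\alpha>2$. Call the result $r^*(x)$. For each fixed $\alpha$ the choice is correct with probability $1-O(n^{-2})$, uniformly over $\mathcal P_\alpha$. This proves our general upper bound.

**Theorem 3** *Let $d\ge1$ and $\beta,L>0$. The estimator $r^*(x)$ does not depend on $\alpha,a,\sigma,c_1,c_2$ or $g_0$. For each fixed $\alpha>0$, with $\rho_n$ as in (1.1),*

$$\sup_{\mathcal P_\alpha}E|r^*(x)-r(x)|=O(\rho_n).$$

## 5 Lower bounds

We use Le Cam's method; see Tsybakov (2009, Chapter 2). Suppose that $r(x)$ is constant under each of two priors on $\mathcal P_\alpha$, and that the two values differ by $\delta$. If the mixture distributions of the sample have total variation distance at most $1/2$, then every estimator errs by at least $\delta/2$ with probability at least $1/4$ in some model. For product measures the total variation distance is at most $(nH^2)^{1/2}$, where $H^2$ is the squared $L_2$ distance between the root densities of one observation.

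Let $X$ be uniform on $\{|z-x|\le1\}$. Let $f(y)$ be the density proportional to $(1-y^2)^{\alpha-1}$ on $(-1,1)$, and write $u=1-|y|$. Then $f$ has order $u^{\alpha-1}$, and $|f'|\le Cf/u$. Every error density below is a translate of a density between $f/2$ and $3f/2$. It satisfies F$_\alpha$ if $\sigma\ge1$, $c_1$ is small and $c_2$ is large.

**Two standard bounds.** First fix the error density $f$. Treating the points within $2\delta$ of $\pm1$ separately, we find for small $\delta$ that

$$H^2\big(f,f(\cdot-\delta)\big)\le C\omega(\delta),\qquad\omega(\delta)=\delta^\alpha+\delta^2\int_\delta^1u^{\alpha-3}\,du.$$

Compare $r=0$ with $r(z)=\delta\,\mathbf 1\big(|z-x|\le(\delta/L)^{1/\beta}\big)$. Both satisfy R$_\beta$, and $nH^2\le Cn\delta^{d/\beta}\omega(\delta)$. The order of $\omega(\delta)$ is $\delta^\alpha$, $\delta^2\log(1/\delta)$ or $\delta^2$ for $\alpha<2$, $\alpha=2$ or $\alpha>2$. Taking $\delta=c\rho_n$ gives the last three lines of (1.1).

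Next let $r$ be constant, and let $Y$ have density $f$ or $(1+\theta y)f(y)$. The means differ by $\theta\int y^2f(y)\,dy$, and $H^2\le\theta^2$. Taking $\theta=cn^{-1/2}$ gives the first line.

**The critical index.** Let $\alpha=2-d/\beta>0$. We displace the error distribution by an amount that grows logarithmically with the distance from its endpoints. In each shell, the oscillation of $r$ then hides most of the displacement. Put

$$w=n^{-1/4},\qquad\theta_n=c_0(n\log n)^{-1/2},\qquad s(y)=\log^+(u/w).$$

The function $sf$, extended by zero, is Lipschitz with compact support in $(-1,1)$. For $0\le\theta\le\theta_n$ set

$$f_\theta=f-\theta(sf)'.$$

We have $|(sf)'|\le C(1+s)f\,\mathbf 1(u>w)/u\le Cf/w$. For large $n$, therefore, $f_\theta$ is a density between $f/2$ and $3f/2$, and it equals $f$ near the endpoints. Its mean is $m_\theta=\theta\int sf$, which has order $\theta\log n$. We take $f_\theta(\cdot+m_\theta)$ as the error density.

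Let $\varphi(v)$ be the density proportional to $(1-v^2)^2$ on $[-1,1]$, and put $\varphi_h=\varphi(\cdot/h)/h$. Then $\int(\varphi_h')^2/\varphi_h=C/h^2$. Cut the covariate cube into at least $10n^2$ cells of equal volume, and attach independent variables $V_I$ with density $\varphi$ to the cells. With

$$h=h(z)=\tfrac12\min(L,1)|z-x|^\beta,\qquad s_h=\log^+(h/w),$$

define the random regression function

$$r(z)=m_\theta+hV_I-\theta s_h,\qquad z\in I.$$

Since $\theta s_h\le\theta h/w\le h$ for large $n$, every realization satisfies R$_\beta$, with $r(x)=m_\theta$.

With probability at least $9/10$, no two covariates share a cell. Hence the mixture distribution of the sample is within $1/10$ in total variation of the i.i.d. model in which $Y$, given $X=z$, has density

$$p_\theta(y)=(f_\theta*\varphi_h)(y+\theta s_h).$$

We bound the Fisher information of $\theta\mapsto p_\theta$. Put $\bar h=\max(h,w)$ and

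$$g_1=(s_h-s)^+f,\qquad g_2=(s-s_h)^+f=\log^+(u/\bar h)\,f.$$

Up to the translation by $\theta s_h$, the derivative of $p_\theta$ with respect to $\theta$ is

$$s_hf_\theta*\varphi_h'-(sf)'*\varphi_h=g_1*\varphi_h'-g_2'*\varphi_h-\theta s_h(sf)'*\varphi_h',\tag{5.1}$$

and $p_\theta\ge\frac12f*\varphi_h$. For each of the three convolutions $\zeta*\kappa$ on the right, the Cauchy–Schwarz inequality gives

$$\int\frac{(\zeta*\kappa)^2}{f*\varphi_h}\le\int\frac{\zeta^2}f\int\frac{\kappa^2}{\varphi_h}.$$

The first and third terms in (5.1) vanish unless $h>w$. For such $h$, the first contributes at most

$$Ch^{-2}\int_0^h\log^2(h/u)\,u^{\alpha-1}\,du\le Ch^{\alpha-2}.$$

Since $\alpha<2$, the second contributes at most

$$C\int_{\bar h}^1\big(1+\log(u/\bar h)\big)^2u^{\alpha-3}\,du\le C\bar h^{\alpha-2}.$$

The same calculation gives $\int((sf)')^2/f\le Cw^{\alpha-2}$. For $h>w$, the third term therefore contributes at most

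$$C\theta^2s_h^2h^{-2}w^{\alpha-2}=C(\theta/w)^2\,s_h^2(w/h)^\alpha\,h^{\alpha-2}\le Ch^{\alpha-2}.$$

So the Fisher information is at most $C\bar h^{\alpha-2}$. Integrating along the path gives $H^2(p_0,p_{\theta_n})\le C\theta_n^2\bar h^{\alpha-2}$. We average over $X$ and use $\alpha-2=-d/\beta$ to obtain

$$nH^2\le Cn\theta_n^2\int_0^1\max(v^\beta,w)^{-d/\beta}v^{d-1}\,dv\le Cn\theta_n^2\log n=Cc_0^2.$$

For small $c_0$, the mixtures for $\theta=0$ and $\theta=\theta_n$ are thus within $1/2$ in total variation. Their values of $r(x)$ differ by $m_{\theta_n}$, which has order $(\log n/n)^{1/2}$. This gives the second line of (1.1) and completes the proof of the lower bound.

**Theorem 4** *Let $\alpha,\beta,L>0$, $d\ge1$, $g_0\le2^{-d}$ and $\sigma\ge1$. Let $c_1$ be sufficiently small and $c_2$ sufficiently large, depending only on $\alpha$. Then there is a $c>0$ such that, for all large $n$ and every estimator $\hat\vartheta$,*

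$$\sup_{\mathcal P_\alpha}\Pr\big(|\hat\vartheta-r(x)|\ge c\rho_n\big)\ge\tfrac14.$$

*This remains true if $X$ is uniform and the errors are restricted to have bounded support and a density of order $z^{\alpha-1}$ at distance $z$ from either endpoint.*

Theorems 3 and 4 show that (1.1) is the minimax rate. The last sentence of Theorem 4 shows that the condition $\alpha+d/\beta>2$ in Theorem 2 is necessary for a uniform bound even when both endpoints are sharp.

**Scope of the results.** We have treated $\beta$ as known. The adaptation in Theorem 3 holds for each fixed $\alpha$; we do not claim uniformity near $\alpha=2-d/\beta$ or $\alpha=2$. The critical lower bound uses functions that oscillate rapidly away from $x$, so it concerns the pointwise Hölder class and not the smaller class of functions that are smooth on a neighborhood.
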